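# LOCAL PESSIMISM IN MODEL-BASED ACTOR-CRITIC FOR OFFLINE REINFORCEMENT LEARNING: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pessimistic model-based methods for offline reinforcement learning (RL) evaluate a policy in the worst transition model of a confidence set. Their guarantees require a global minimizer of this nonconvex problem, whereas their implementations run gradient descent. We determine what a stationary point is worth. Let rewards lie in $[0,1]$, and allow the adversarial model to send probability to a halting state with reward $-b$. For tabular, aggregated and factored models over the usual total variation ball, we prove that when $b=1$, every stationary point has value at most that of every non-halting model in the ball. This needs no convexity, rectangularity, exploratory initial distribution or enlarged radius, and no smaller $b$ works for all discount factors. A single-loop actor-critic therefore has a PAC guarantee under partial coverage with no oracle. The penalty also decides the statistical rate. With a gradient critic, the error can stay constant if there is no halting state, is of order $n^{-1/4}$ at the best radius if $b=0$, and is $O(n^{-1/2})$ if $b=1$.

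## 1 INTRODUCTION

Offline RL learns a policy from a fixed dataset, which usually covers only some policies. Pessimism addresses this by judging each policy in the least favorable model that fits the data. Uehara & Sun (2021) showed that this principle competes with every covered policy. The pessimistic model-based actor-critic PeMACO (Anonymous, n.d.) makes it iterative: a critic finds the least favorable model for the current policy, and an actor takes a natural policy gradient step in that model.

The analysis of PeMACO assumes an oracle for the critic's global minimum. Its implementation uses projected gradient descent (PGD), justified when the value is convex in the model. For the nonconvex case, its authors observe that PGD reaches stationary points and suggest several initializations. This is the typical case, since the critic's problem is nonconvex even in tabular MDPs (Section 4.1). A stationary point may overestimate the policy, and the actor will then pursue the overestimate.

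The critic does not actually need to be optimal. It only needs to report a value below the true one. This leads to our question: *when is a stationary point of the critic pessimistic, and what does it cost in data when it is not?*

The answer depends on one number, the penalty $b$ attached to a state in which the adversarial model may halt the episode. For fixed problem size and coverage, and a gradient critic, we obtain the following worst-case errors.

| Critic's model class | Radius | Suboptimality |
|---|---|---|
| No halting state | any | $\Theta(1)$ |
| Halting reward $0$ | best possible | $\Theta(n^{-1/4})$ |
| Halting reward $-1$ | usual confidence radius | $O(n^{-1/2})$ |

We make three contributions. First, we bound the optimism of every stationary point by an explicit function of the penalty and the radius, with a sharp constant. The bound is zero at $b=1$. Second, we remove both the oracle and the convexity assumption from PeMACO, using only one model gradient step per policy step. A variant covers arbitrary model classes, including kernelized nonlinear regulators. Third, we prove the lower bounds in the table for PGD itself, even with exponentially many random restarts.

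## 2 RELATED WORK

**Adversarial models in offline RL:** The guarantees of Uehara & Sun (2021), Bhardwaj et al. (2023), Wang et al. (2024) and PeMACO all assume global optimization over a confidence set. Rigter et al. (2022) train the adversarial model by gradient steps, without a finite-sample guarantee for that procedure. To our knowledge, ours is the first partial-coverage guarantee that holds at every stationary point of such a critic.

**Explicit penalties:** Other methods avoid the search over models by penalizing uncertain state-action pairs (Yu et al., 2020; Chang et al., 2021), or obtain a convex critic from linear structure (Zanette et al., 2021). Explicit penalties are minimax optimal in tabular MDPs (Li et al., 2024), and we do not improve on those rates. The halting state with negative reward comes from MOReL (Kidambi et al., 2020), where a fixed detector triggers it. Here the adversary decides where to halt and pays for it from its existing budget.

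**Optimization landscapes:** Policy evaluation over non-rectangular sets is NP-hard in general (Wiesemann et al., 2013). The closest result to ours is by Li, Kuhn & Sutter (2023). Assuming irreducibility, they bound the gap between a stationary point and the optimum in terms of a distribution mismatch coefficient and a degree of non-rectangularity. Their global method, later applied to offline RL (Li, Kuhn & Sutter, 2025), takes exponential time. Our bound involves neither quantity, because it compares the stationary point only with non-halting models. Kitamura et al. (2026) give counterexamples to subgradient dominance in robust MDPs. Our proof adapts an idea from continuous submodular maximization: compare two points through a lattice operation and use curvature along monotone directions (Hassani et al., 2017). Repairing a landscape with one added component also has a precedent in neural networks (Liang et al., 2018).

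## 3 PRELIMINARIES

**Markov Decision Processes:** An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r\in[0,1]$, a discount factor $\gamma$, an initial distribution $\mu_0$ and an unknown kernel $P^*$. Put $H=1/(1-\gamma)$. We write $V_P^\pi(s)$ and $Q_P^\pi(s,a)$ for the value functions, $V_P^\pi$ for the value under $\mu_0$, and $d_P^\pi$ for the normalized discounted occupancy. Sums over states are integrals when $\mathcal S$ is continuous. For vectors, $|v|$ is the $\ell_1$ norm, $\|v\|$ is the Euclidean norm, and $\le$, $\wedge$ and $(\cdot)_+$ act coordinatewise.

**Table Models:** There is a finite set $\mathcal Z$ of tables. Table $z$ is an unknown distribution $\psi_z$ on a finite outcome set $\mathcal Y_z$. Each pair $(s,a)$ consults a known set $Z(s,a)$ of at most $\ell$ tables and draws one outcome from each, independently. The next state then follows a known kernel $F(\cdot\mid s,a,(y_z)_{z\in Z(s,a)})$. We denote the resulting model by $P_\psi$, abbreviate $V^\pi_{P_\psi}$ to $V^\pi_\psi$, and let $P^*=P_{\psi^*}$.

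A tabular MDP has one table per pair. An aggregated MDP shares tables between pairs. A factored MDP has one table for each state variable and configuration of its parents. A pair with known dynamics consults no table.

**The Confidence Set:** Suppose table $z$ is consulted $N_z$ times in $n$ observed transitions. The maximum likelihood estimate $\hat\psi_z$ is the vector of outcome frequencies, taken to be uniform if $N_z=0$. Define

$$
\Delta(\psi)^2=\sum_z\frac{N_z}{n}\,\big|(\hat\psi_z-\psi_z)_+\big|^2,\qquad
\mathcal M_{\mathcal D}=\{\psi\ge0:\ |\psi_z|=1\ \forall z,\ \ \Delta(\psi)^2\le\xi\}.
\tag{1}
$$

Since $|(\hat\psi_z-\psi_z)_+|=\mathrm{TV}(\hat\psi_z,\psi_z)$, in a tabular MDP this is exactly the set used by PeMACO. We call $\psi$ *proper* if all its tables have mass one.

## 4 PESSIMISTIC ACTOR-CRITIC WITH A HALTING STATE

### 4.1 OVERVIEW

A small example shows how a local critic fails. Take an unrestricted tabular class with one action, $\gamma\ge1/2$, and states $s_0,g,x,\top$ with rewards $1,\frac14,0,1$. The initial state is $s_0$, and all the data are self-loops at $\top$. Consider the model $s_0\to g\to g$, $x\to\top\to\top$. Every visited state leads to $g$, which has strictly the lowest value in this model and in all nearby ones. The model is therefore a local minimizer. Yet the feasible model $s_0\to x\to x$ has a lower value. The gradient misses it because the current model never visits $x$.

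A critic can thus conceal a region by steering away from it. A halting state makes this harmless: probability removed from a region can be sent somewhere worse than that region could possibly be. Algorithm 1 makes this change to PeMACO.

> **Algorithm 1: Actor-critic with a halting state**
>
> Input: penalty $b$, radius $\xi$, step size $\eta$. Let $\pi_1$ be uniform.
>
> **for** $t=1,\dots,T$ **do**
>
> - Critic: find any $\epsilon_t$-stationary point $\psi_t$ of $\psi\mapsto V_\psi^{\pi_t}$ on $\mathcal M_{\mathcal D}^\bot$. Set $Q_t=Q_{\psi_t}^{\pi_t}$.
> - Actor: $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp(\eta Q_t(s,a))$.
>
> **end**

### 4.2 MORE DETAILS ON THE ALGORITHM

#### 4.2.1 The critic: local search over halting models

Add an absorbing state $\bot$ with reward $-b$ per step, where $b\ge0$. A table may now have mass less than one. When table $z$ is consulted, it signals a halt with probability $1-|\psi_z|$, and any such signal sends the process to $\bot$. The critic searches the convex set

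$$
\mathcal M_{\mathcal D}^\bot=\{\psi\ge0:\ |\psi_z|\le1\ \forall z,\ \ \Delta(\psi)^2\le\xi\}.
$$

This is the ball (1), with the same center and radius, after adding "halt" as an outcome of every table.

**Definition 1 (Stationarity).** A feasible $\psi$ is *$\epsilon$-stationary* for $\pi$ if $\langle\nabla_\psi V_\psi^\pi,\psi-\psi'\rangle\le\epsilon$ for all feasible $\psi'$.

Local minimizers and fixed points of PGD are $0$-stationary.

#### 4.2.2 The actor: natural policy gradient

We use the exact softmax natural policy gradient update (Agarwal et al., 2021). It coincides with PeMACO's actor when that actor's regression fits $Q_t$ exactly. This choice isolates the effect of the critic.

## 5 THEORETICAL GUARANTEES

We start with the assumption on the data and the measure of coverage.

**Assumption 1 (Data generation).** The $n$ pairs $(s_i,a_i)$ are i.i.d. from an arbitrary distribution $\rho$. The outcomes of the consulted tables are drawn from $\psi^*$ and are observed.

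In tabular and factored MDPs, the outcomes can be read from the next state. For a distribution $d$ on pairs, let $d(z)=\Pr_{(s,a)\sim d}[z\in Z(s,a)]$.

**Definition 2 (Coverage and confidence radius).** For a comparator $\pi^\dagger$ and $\delta\in(0,1)$, let

$$
C_{\pi^\dagger}=\max_z\frac{d^{\pi^\dagger}_{P^*}(z)}{\rho(z)},\qquad
k=\max\Big\{1,\sum_{z:\rho(z)>0}|\mathcal Y_z|\Big\},\qquad
\xi_n=\frac{k\log(4k/\delta)}{n},
$$

with $0/0=0$.

In tabular MDPs, $C_{\pi^\dagger}$ is the usual single-policy concentrability coefficient. The suboptimality of an iterate splits as

$$
V_{P^*}^{\pi^\dagger}-V_{P^*}^{\pi_t}
=\underbrace{\big(V_{P^*}^{\pi^\dagger}-V_{\psi_t}^{\pi_t}\big)}_{\text{(a)}}
+\underbrace{\big(V_{\psi_t}^{\pi_t}-V_{P^*}^{\pi_t}\big)}_{\text{(b)}}.
\tag{2}
$$

Term (a) is small on average for any feasible models $\psi_t$. Term (b) is where earlier analyses use global optimality. Our main result controls it using stationarity alone. The result is deterministic, and all proofs are in the appendices.

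**Theorem 1.** *Fix a Markov policy $\pi$ and $b,\kappa\ge0$. Let $\psi\in\mathcal M^\bot_{\mathcal D}$ be $\epsilon$-stationary, and let $\psi^*$ be any proper model with $\Delta(\psi^*)\le\kappa\sqrt\xi$. Then*

$$
V_\psi^\pi-V_{\psi^*}^\pi\ \le\ H\,\frac{(\kappa-b)_+}{1+\kappa}+\frac{1+\kappa}{1+b}\,\epsilon+\kappa He,
$$

*where the remainder satisfies $e\le\ell H$ always, $e\le\epsilon/b$ if $b>0$, and $e=0$ if $\psi\le\hat\psi$. In particular, for $b=1$,*

$$
V_\psi^\pi\ \le\ \min_{\psi'\in\mathcal M_{\mathcal D}}V_{\psi'}^\pi+2H\epsilon.
\tag{3}
$$

The minimum in (3) is the value returned by PeMACO's oracle. The enlarged problem can still have non-global local minima, but every one of them lies at or below that value. More generally, a penalty $b>0$ protects against all proper models within distance $b\sqrt\xi$ of $\hat\psi$. The proof applies unchanged if the weighted Euclidean norm across tables in (1) is replaced by any monotone seminorm.

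The leading term is sharp as $\gamma\to1$, even for strict local minima.

**Proposition 1.** *Let $b\ge0$, $\kappa>0$, $\gamma\in(0,1)$ and $\tau>0$. There is an instance with $\ell=1$ and two tables, both observed in the data, that has a strict local minimizer $\psi\le\hat\psi$ and a proper $\psi^*$ with $\Delta(\psi^*)\le\kappa\sqrt\xi$ such that*

$$
V^\pi_\psi-V^\pi_{\psi^*}\ge\gamma H\,\frac{\gamma\kappa-b}{1+\kappa}-\tau.
$$

Taking $\kappa=1$ shows that (3) fails for every $b<\gamma$. We next turn Theorem 1 into a PAC bound. Write $\bar\epsilon=\frac1T\sum_t\epsilon_t$ and

$$
\mathrm{Sub}(\pi^\dagger)=V_{P^*}^{\pi^\dagger}-\frac1T\sum_{t=1}^TV_{P^*}^{\pi_t}.
$$

**Theorem 2.** *Let $|\mathcal A|\ge2$ and $\eta=\sqrt{8\log|\mathcal A|/T}\,/((1+b)H)$. Under Assumption 1, with probability at least $1-\delta$, the following hold for all comparators and all choices of $\epsilon_t$-stationary points.*

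*(i) If $b=1$ and $\xi=\xi_n$, then*

$$
\mathrm{Sub}(\pi^\dagger)\le
\underbrace{8H^2\sqrt{\ell C_{\pi^\dagger}\xi_n}}_{\text{statistical error}}
+\underbrace{H^2\sqrt{2\log|\mathcal A|/T}}_{\text{actor error}}
+\underbrace{2H\bar\epsilon}_{\text{critic error}}.
$$

*(ii) If $b=0$, $\xi\ge\xi_n$ and $\psi_t\le\hat\psi$ for all $t$, then*

$$
\mathrm{Sub}(\pi^\dagger)\le H\sqrt{\xi_n/\xi}+4H^2\sqrt{\ell C_{\pi^\dagger}\xi}+H^2\sqrt{\log|\mathcal A|/(2T)}+2\bar\epsilon.
$$

The **statistical error** in (i) has the form $H^2\sqrt{C\xi_n}$ that Uehara & Sun (2021) obtain with a global oracle. The **actor error** is the usual regret of exponential weights. The **critic error** is observable, because the smallest valid $\epsilon_t$ is the value of a linear optimization over a convex set. The single iterate that maximizes $V_{\psi_t}^{\pi_t}-2H\epsilon_t$ therefore also satisfies bound (i).

The condition $\psi_t\le\hat\psi$ in (ii) holds whenever PGD starts from $\hat\psi$ (Appendix D). Without it, the bound gains the term $\ell H^2\sqrt{\xi_n/\xi}$. For comparators with $C_{\pi^\dagger}\le C$, and provided $H^2\ell C\xi_n\le1$, the choice $\xi=H^{-1}\sqrt{\xi_n/(\ell C)}$ bounds the first two terms of (ii) by

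$$
5H^{3/2}(\ell C\xi_n)^{1/4}.
\tag{4}
$$

This slower rate is real. By a *gradient critic* we mean one that runs PGD with a constant step size at most $1-\gamma$ and returns its limit, or the best limit among several runs. Each run starts from $\hat\psi$, from the critic's previous output, or from a uniformly random feasible point. Let $L$ be the total number of random starts.

**Theorem 3.** *There are universal constants $c,c'>0$ with the following property. Let $\gamma\ge1/2$, $C\ge1$, $n\ge c'CH^2$, $\xi>0$ and $m\ge400$. In each case below, there is an instance with $\ell=1$, $k\le2$, two actions, at most $m+5$ states, and an optimal policy $\pi^\dagger$ with $C_{\pi^\dagger}\le C$. For any $T$ and $\eta>0$, with probability at least $c(1-Le^{-m/72})$, Algorithm 1 with a gradient critic satisfies:*

*(i) if the critic searches $\mathcal M_{\mathcal D}$, with no halting state, then $V_{P^*}^{\pi^\dagger}-\max_tV_{P^*}^{\pi_t}\ge cH$;*

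*(ii) if it searches $\mathcal M^\bot_{\mathcal D}$ with $b=0$, then $V_{P^*}^{\pi^\dagger}-\max_tV_{P^*}^{\pi_t}\ge cH^{3/2}(C/n)^{1/4}$.*

Part (ii) matches (4) in $n$, $C$ and $H$. Since $k$ does not grow with $m$, the number of restarts needed can be exponential in the number of states while the estimation problem stays the same size.

**Remark.** These instances contain tables with no data, and Theorem 3 concerns the stated initializations. Proposition 1 shows that optimistic local minima also exist when every table has data.

Finally, consider a general model class, whose parameters may offer no way to halt. We supply one through a *halting rate* $f$ in a convex set $\mathcal F$ of bounded nonnegative functions on $\mathcal S\times\mathcal A$. Put $P^f=e^{-f}P+(1-e^{-f})\delta_\bot$.

**Proposition 2.** *Let $b=4$, and let $P$ be any kernel on any state space. Suppose some $f^*\in\mathcal F$ satisfies $f^*(s,a)\ge\mathrm{TV}(P(\cdot\mid s,a),P^*(\cdot\mid s,a))$ everywhere. If $f$ is $\epsilon$-stationary for $f\mapsto V^\pi_{P^f}$ on $\mathcal F$, then $V^\pi_{P^f}\le V^\pi_{P^*}+\epsilon/2$.*

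Unlike Theorem 1, this gives halting its own parameters and budget, so it resembles a learned uncertainty penalty. In return, it requires nothing of the search over $P$. We apply it to the kernelized nonlinear regulator $s'\sim N(W^*\varphi(s,a),\zeta^2I)$ with bounded features (Kakade et al., 2020), the main example for PeMACO.

**Corollary 1.** *Let $\Sigma\succ0$ and $C>0$. Suppose $W^*$ and all the critic's iterates $W_t$ satisfy $\|(W-\hat W)\Sigma^{1/2}\|_F^2\le\zeta^2\xi$. Run the actor with $b=4$ and $\eta$ as in Theorem 2 on the models $P_{W_t}^{f_t}$, where $f_t$ is $\epsilon_t$-stationary in*

$$
\mathcal F=\Big\{\tfrac{\sqrt\xi}{2}\big(\sqrt C+\varphi^\top M\varphi/\sqrt C\big):\ M\succeq0,\ \operatorname{tr}(M\Sigma)\le1\Big\}.
$$

*Then every comparator with $\mathbb E_{d_{P^*}^{\pi^\dagger}}[\varphi\varphi^\top]\preceq C\Sigma$ satisfies*

$$
\mathrm{Sub}(\pi^\dagger)\le10H^2\sqrt{C\xi}+5H^2\sqrt{\log|\mathcal A|/(2T)}+\bar\epsilon/2.
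$$

## 6 A PRACTICAL IMPLEMENTATION

Theorem 2 needs stationarity only on average. Because the actor moves slowly, the critic needs no inner loop. Let $Y=\max_z|\mathcal Y_z|$ and $\beta=4\ell^2YH^3$.

> **Algorithm 2: Single-loop implementation**
>
> Let $\psi_0=\hat\psi$, and let $\pi_1$ be uniform.
>
> **for** $t=1,\dots,T$ **do**
>
> - Critic: $\psi_t=\mathrm{Proj}_{\mathcal M_{\mathcal D}^\bot}\big(\psi_{t-1}-\beta^{-1}\nabla_\psi V^{\pi_t}_{\psi_{t-1}}\big)$.
> - Actor: $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp\big(\eta Q^{\pi_t}_{\psi_t}(s,a)\big)$.
>
> **end**

**Proposition 3.** *Let $0\le b\le1$, and take $\mathcal A$ and $\eta$ as in Theorem 2. Then Algorithm 2 is an instance of Algorithm 1 with $\psi_t\le\hat\psi$ and*

$$
\bar\epsilon\le16\,\ell\sqrt{Y|\mathcal Z|}\;H^{5/2}\Big(\frac{\log|\mathcal A|}{T}\Big)^{1/4}.
$$

Polynomially many iterations thus bring the actor and critic errors below $n^{-1/2}$. In a tabular MDP, each iteration consists of linear solves and one projection onto a set described by second-order cone constraints. For factored models the iteration count is still polynomial, but evaluating $Q_t$ may be expensive.

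## 7 DISCUSSION

A penalized halting state lets a local critic stand in for a global one. For table models, a penalty equal to the largest reward is sufficient at the usual radius, and it is necessary as $\gamma\to1$. With a zero penalty, a gradient critic pays a polynomial price in data.

Three questions remain. First, our guarantees use exact gradients and an exact actor, and sampled or projected updates need a separate analysis. Second, the lower bound does not settle the dependence of (4) on $k$. Third, it would be useful to know which classes beyond table models satisfy (3) without separate halting parameters.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript under review, n.d.

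M. Bhardwaj, T. Xie, B. Boots, N. Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

J. Chang, M. Uehara, D. Sreenivas, R. Kidambi, and W. Sun. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

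G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

M. Li, D. Kuhn, and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

M. Li, D. Kuhn, and T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283, 2025.

S. Liang, R. Sun, J. Lee, and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

M. Rigter, B. Lacerda, and N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. *NeurIPS*, 2022.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

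W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

## A PROOF OF THEOREM 1 AND PROPOSITION 1

We suppress $\pi$. Let $R_\psi$ be the expected discounted reward collected before halting. For $s\ne\bot$, define

$$
\nu(s,a)=\sum_{t\ge0}\gamma^{t+1}\Pr\nolimits_\psi(s_t=s,a_t=a),\qquad
q=\sum_{s,a}\nu(s,a)P_\psi(\bot\mid s,a).
$$

Thus $q$ is the expectation of $\gamma$ raised to the halting time, and

$$
V_\psi=R_\psi-bHq,\qquad R_\psi\le H(1-q).
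\tag{5}
$$

We use two lemmas, proved in Appendix B.

**Lemma 1.** *The function $R_\psi$ is nondecreasing in $\psi$. If $0\le\psi^-\le\psi$, then*

$$
R_\psi-R_{\psi^-}\le\frac{1}{1+b}\langle\nabla V_\psi,\psi-\psi^-\rangle.
$$

**Lemma 2.** *For each $\psi$, there are weights $\omega_z\ge0$ such that*

$$
b\,\omega_z\le\frac{\partial V_\psi}{\partial\psi_z(y)}\le(1+b)H\omega_z,\qquad
\sum_z\omega_z(1-|\psi_z|)\le q,\qquad
\sum_z\omega_z\le\ell H.
$$

*Proof of Theorem 1.* We test stationarity at a point that removes the mass $\psi^*$ lacks and pays for this by moving back toward $\hat\psi$.

**The test point.** Put

$$
\psi^-=\psi\wedge\hat\psi\wedge\psi^*,\qquad
\psi'=\frac{\psi^-+\kappa\hat\psi}{1+\kappa}.
$$

We have $0\le\hat\psi-\psi^-\le(\hat\psi-\psi)_++(\hat\psi-\psi^*)_+$. By the triangle inequality, $\Delta(\psi^-)\le(1+\kappa)\sqrt\xi$. Since $\hat\psi-\psi'=(\hat\psi-\psi^-)/(1+\kappa)$ and $0\le\psi'\le\hat\psi$, the point $\psi'$ is feasible. Stationarity gives

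$$
\langle\nabla V_\psi,\psi-\psi^-\rangle\le\kappa\langle\nabla V_\psi,\hat\psi-\psi\rangle+(1+\kappa)\epsilon.
\tag{6}
$$

**The cost of moving back.** Define $e=\sum_z\omega_z|(\psi_z-\hat\psi_z)_+|$. Because $\hat\psi$ is proper,

$$
|(\hat\psi_z-\psi_z)_+|=(1-|\psi_z|)+|(\psi_z-\hat\psi_z)_+|.
$$

Lemma 2 then yields

$$
\langle\nabla V_\psi,\hat\psi-\psi\rangle\le(1+b)H(q+e).
\tag{7}
$$

Clearly $e\le\ell H$, and $e=0$ if $\psi\le\hat\psi$. The point $\psi\wedge\hat\psi$ has the same $\Delta$ as $\psi$, so it is feasible. Hence $be\le\langle\nabla V_\psi,\psi-\psi\wedge\hat\psi\rangle\le\epsilon$.

**Comparison with $\psi^*$.** A proper model never halts, so $V_{\psi^*}=R_{\psi^*}\ge R_{\psi^-}$. Combining (5), Lemma 1, (6) and (7),

$$
V_\psi-V_{\psi^*}\le R_\psi-R_{\psi^-}-bHq\le(\kappa-b)Hq+\kappa He+\frac{1+\kappa}{1+b}\epsilon.
$$

This proves the theorem if $\kappa\le b$ or $q\le1/(1+\kappa)$. Otherwise, (5) and $V_{\psi^*}\ge0$ give

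$$
V_\psi-V_{\psi^*}\le H\big(1-(1+b)q\big)\le H\,\frac{\kappa-b}{1+\kappa}.
$$

For (3), take $\kappa=b=1$ and use $1+H\le2H$. □

*Proof of Proposition 1.* There is one action. The initial state consults table 1, whose outcomes are the states $x$ and $g$. State $x$ consults table 2, whose outcomes are $\top$ and $o$. The states $g,\top,o$ are absorbing, with rewards $r_g\in(0,\gamma)$, $1$ and $0$. All other rewards are zero.

Choose a rational $p\in(1/(1+\kappa),1)$, and set

$$
\hat\psi_1=(p,1-p),\qquad\hat\psi_2=(1,0),\qquad\xi=N_1p^2/n.
$$

Let $\psi_1=(0,1-p)$ and $\psi_2=\hat\psi_2$. Write $U(s)=V(s)+bH$. At $\psi$ we have $U(x)=(b+\gamma)H>U(g)=(b+r_g)H>0$, and these inequalities persist nearby.

If table 1 is $(p_x,p_g)$, the value is a constant plus $\gamma(p_xU(x)+p_gU(g))$. For feasible points near $\psi$,

$$
p_xU(x)+p_gU(g)\ge(p_x+p_g)U(g)\ge(1-p)U(g).
$$

Equality forces $(p_x,p_g)=(0,1-p)$. This uses the whole budget, so table 2 must equal $\hat\psi_2$. Hence $\psi$ is a strict local minimizer.

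Let $\psi_1^*=(1,0)$ and $\psi_2^*=(0,1)$. Then $n\Delta(\psi^*)^2=N_1(1-p)^2+N_2$, which is at most $\kappa^2N_1p^2$ when $N_2=1$ and $N_1$ is large. Finally, $V_{\psi^*}=0$ and $V_\psi=\gamma H((1-p)r_g-bp)$. Let $p\downarrow1/(1+\kappa)$ and $r_g\uparrow\gamma$. □

## B PROOF OF LEMMAS IN APPENDIX A

On $\mathcal S$, the model is the sub-probability kernel

$$
P_\psi(\cdot\mid s,a)=\sum_{(y_z)}\ \prod_{z\in Z(s,a)}\psi_z(y_z)\;F(\cdot\mid s,a,(y_z)).
\tag{8}
$$

Therefore the discounted sum of any bounded nonnegative reward before halting is a power series in $\psi$ with nonnegative coefficients. Since $\gamma<1$, it converges on a neighborhood of the set of sub-probability tables.

*Proof of Lemma 1.* The function $R_\psi$ is such a series, so it is nondecreasing. Along the segment $\psi^-+\lambda(\psi-\psi^-)$, it is a series in $\lambda$ with nonnegative coefficients, so it is convex in $\lambda\in[0,1]$. The tangent at $\lambda=1$ gives

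$$
R_\psi-R_{\psi^-}\le\langle\nabla R_\psi,\psi-\psi^-\rangle.
$$

The function $V_\psi+bH$ is the series for the reward $r+b$. Hence $V_\psi+bH-(1+b)R_\psi$ is the series for the nonnegative reward $b(1-r)$. It follows that $(1+b)\nabla R_\psi\le\nabla V_\psi$. □

*Proof of Lemma 2.* The shifted value $U(s)=V_\psi(s)+bH$ vanishes at $\bot$ and lies in $[b,(1+b)H]$ on $\mathcal S$. Differentiating its Bellman equation gives

$$
\frac{\partial V_\psi}{\partial\psi_z(y)}=\sum_{s,a}\nu(s,a)\sum_{s'\in\mathcal S}\frac{\partial P_\psi(s'\mid s,a)}{\partial\psi_z(y)}U(s').
$$

By (8), the derivative of the kernel is zero unless $z\in Z(s,a)$. In that case it is a nonnegative measure with mass $\prod_{z'\in Z(s,a)\setminus\{z\}}|\psi_{z'}|$. The first claim thus holds with

$$
\omega_z=\sum_{(s,a):\,z\in Z(s,a)}\nu(s,a)\prod_{z'\in Z(s,a)\setminus\{z\}}|\psi_{z'}|.
$$

In $\sum_z\omega_z(1-|\psi_z|)$, the coefficient of $\nu(s,a)$ is the probability that exactly one consulted table signals a halt. This is at most $P_\psi(\bot\mid s,a)$, which gives the second claim. The third follows from $\sum_{s,a}\nu(s,a)\le H$. □

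## C PROOF OF THEOREM 2

Term (a) of (2) is handled by a standard argument (see Xie et al., 2021).

**Lemma 3.** *Let $P_1,\dots,P_T$ be arbitrary halting models, and run the actor on $Q_t=Q^{\pi_t}_{P_t}$ with $\eta$ as in Theorem 2. With $d^\dagger=d_{P^*}^{\pi^\dagger}$,*

$$
V_{P^*}^{\pi^\dagger}-\frac1T\sum_tV_{P_t}^{\pi_t}\le(1+b)H^2\Big(\max_t\mathbb E_{d^\dagger}\mathrm{TV}(P_t,P^*)+\sqrt{\frac{\log|\mathcal A|}{2T}}\Big).
$$

*Proof.* Let $V_t(s)=V_{P_t}^{\pi_t}(s)$ and $G=(1+b)H$. Telescoping along trajectories of $\pi^\dagger$ gives

$$
V_{P^*}^{\pi^\dagger}-V_{P_t}^{\pi_t}=H\,\mathbb E_{d^\dagger}\big[Q_t(s,a)-V_t(s)+\gamma(P^*-P_t)V_t(s,a)\big].
$$

All values lie in an interval of length $G$, so the last term in brackets is at most $G\,\mathrm{TV}(P_t,P^*)$. For every $(s,a)$, the regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) states that

$$
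\sum_t\big(Q_t(s,a)-V_t(s)\big)\le\frac{\log|\mathcal A|}{\eta}+\frac{\eta G^2T}{8}=G\sqrt{T\log|\mathcal A|/2}.
$$

Averaging over $t$ finishes the proof. □

*Proof of Theorem 2.* At most $k$ tables have $\rho(z)>0$. Given $N_z$, Hoeffding's inequality and a union bound over subsets of $\mathcal Y_z$ show that $\mathrm{TV}(\hat\psi_z,\psi_z^*)>u$ has probability at most $2^{|\mathcal Y_z|}e^{-2N_zu^2}$. So with probability at least $1-\delta/2$, all these tables satisfy

$$
N_z\mathrm{TV}(\hat\psi_z,\psi_z^*)^2\le\tfrac12\big(|\mathcal Y_z|\log2+\log(2k/\delta)\big).
$$

Summing gives $\Delta(\psi^*)^2\le\xi_n$. By the Chernoff bound, with probability at least $1-\delta/2$, every table with $n\rho(z)\ge8\log(2k/\delta)$ has $N_z\ge n\rho(z)/2$. Assume both events hold.

Let $\psi$ be feasible, and put $u_z=\mathrm{TV}(\psi_z,\psi_z^*)$, counting a halt as an outcome. The triangle inequality gives $\sum_zN_zu_z^2/n\le4\xi$. The tables excluded from the Chernoff bound have total weight at most $8\xi_n$. Hence $\sum_z\rho(z)u_z^2\le16\xi$.

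Coupling the consulted tables and applying Cauchy–Schwarz with $\sum_zd^\dagger(z)\le\ell$, we get

$$
\mathbb E_{d^\dagger}\mathrm{TV}(P_\psi,P^*)\le\sum_zd^\dagger(z)u_z\le4\sqrt{\ell C_{\pi^\dagger}\xi}.
$$

Lemma 3 now bounds the average of term (a). For term (b), use (3) in case (i), and Theorem 1 with $\kappa=\sqrt{\xi_n/\xi}\le1$ in case (ii). □

## D PROOF OF PROPOSITION 3

**The iterates stay below $\hat\psi$.** The gradient is nonnegative by Lemma 2. A gradient step from a point below $\hat\psi$ therefore gives some $v\le\hat\psi$. For any feasible $\psi$, the point $\psi\wedge\hat\psi$ is feasible and at least as close to $v$. The projection of $v$ is unique, so it lies below $\hat\psi$.

**Smoothness.** Fix a direction $v$, and let $h=\max_z|v_z|\le\sqrt Y\|v\|$. As operators on bounded functions, the kernel (8) and its first two directional derivatives have norms at most $1$, $\ell h$ and $\ell^2h^2$. The second derivative of a product of $t$ kernels thus has norm at most $t^2\ell^2h^2$. Since $r+b\le2$ and $\sum_tt^2\gamma^t\le2H^3$, the value is $\beta$-smooth on the feasible set.

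**One step.** Put $D_t=\|\psi_t-\psi_{t-1}\|$. The feasible set has diameter at most $D=\sqrt{2|\mathcal Z|}$. For every feasible $\psi'$, the projection satisfies

$$
\langle\nabla V^{\pi_t}_{\psi_{t-1}},\psi_t-\psi'\rangle\le\beta\langle\psi_{t-1}-\psi_t,\psi_t-\psi'\rangle.
$$

Together with smoothness, this shows that $\psi_t$ is $\epsilon_t$-stationary with $\epsilon_t=2\beta DD_t$. Taking $\psi'=\psi_{t-1}$ also gives $\frac\beta2D_t^2\le V^{\pi_t}_{\psi_{t-1}}-V^{\pi_t}_{\psi_t}$.

**Drift of the actor.** Let $G=(1+b)H\le2H$. Tilting a distribution by $\exp(\lambda Q_t)$ moves it in total variation at speed $\frac12\mathbb E|Q_t-\mathbb EQ_t|\le G/4$. So $\pi_{t+1}$ and $\pi_t$ differ by at most $\eta G/4$ at each state. By the performance difference identity, their values in any model differ by at most $\eta HG^2/4$. Summing the descent inequalities gives

$$
\frac{\beta}{2T}\sum_tD_t^2\le\frac GT+\frac{\eta HG^2}{4}\le4H^2\sqrt{\frac{\log|\mathcal A|}{T}}.
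$$

Therefore $\bar\epsilon^2\le32\beta D^2H^2\sqrt{\log|\mathcal A|/T}$, which is the claim. □

## E PROOF OF THEOREM 3

**The instance.** The states are $s_0,x,g,\top,o,y_1,\dots,y_m$. The states $g,\top,o$ are absorbing, with rewards $\gamma^2/16$, $1$ and $0$. All other rewards are zero. Actions matter only at the initial state $s_0$.

- The *safe* action moves to $g$ with a known probability $p_s$, and to $o$ otherwise.
- The *risky* action consults table 0, written $p=(p_x,p_g)$, with outcomes $x$ and $g$.
- State $x$ moves to a uniformly random $y_i$.
- State $y_i$ consults table $i$, with outcomes $\top$ and $o$. Its true outcome is always $o$.

The distribution $\rho$ is supported on the two actions at $s_0$. Tables $1,\dots,m$ thus have no data, and the feasible set is a product over tables. In each use of this instance, the safe action is optimal and has $C_{\pi^\dagger}=0$.

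Put $\theta=\frac1m\sum_{i=1}^m\psi_i(\top)$. With no halting state or with $b=0$, the critic's objective is

$$
\text{constant}+\Gamma\,(p_x\theta+p_g/16),\qquad\Gamma=\gamma^3H\,\pi(\text{risky}\mid s_0)\in(0,H].
$$

If the critic always returns $p_g\ge p_s$, the actor never reduces the probability of the risky action. In that event,

$$
V_{P^*}^{\pi^\dagger}-\max_tV_{P^*}^{\pi_t}\ge\frac{\gamma^3H}{32}(p_s-p_g^*).
\tag{9}
$$

**Lemma 4.** *Suppose $p^\circ=(0,p_g^\circ)$ is feasible and every feasible $p$ satisfies $p_x+p_g\ge p_g^\circ$. From any start with $\theta\ge1/4$, PGD reaches a point with $p=p^\circ$ and $\theta\ge1/8$ in finitely many steps. This point is fixed under PGD for every policy.*

*Proof.* Let $\alpha$ be the step size, and put $\sigma=\alpha\Gamma\le1$. While $\theta\ge1/8$, the gradient $v=\Gamma(\theta,1/16)$ for table 0 satisfies, at every feasible $p$,

$$
\langle v,p-p^\circ\rangle\ge\frac{\Gamma}{16}\big(p_x+(p_x+p_g-p_g^\circ)\big)\ge\frac{\Gamma}{32}\|p-p^\circ\|.
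$$

If $p^+$ is the next iterate, the projection inequality gives

$$
\|p^+-p^\circ\|^2+\alpha\langle v,p^+-p^\circ\rangle\le\langle p-p^\circ,p^+-p^\circ\rangle.
$$

Hence $\|p^+-p^\circ\|\le(\|p-p^\circ\|-\sigma/32)_+$. The initial distance is at most $\sqrt2$, so at most $47/\sigma$ such steps reach $p^\circ$.

Each other table moves by at most $\sigma/m$ per step. Over these steps, $\theta$ falls by at most $47/m\le1/8$, so the condition $\theta\ge1/8$ persists. Once $p=p^\circ$, the other tables have zero gradient and table 0 stays fixed, whatever the policy. □

The start $\hat\psi$ has $\theta=1/2$. At a random start, the $\psi_i(\top)$ are independent with mean at least $1/3$. By Hoeffding's inequality, $\theta<1/4$ then has probability at most $e^{-m/72}$. So, given the data, Lemma 4 covers all runs with probability at least $1-Le^{-m/72}$.

**Part (i).** Give table 0 no data, and take $p^*=(1,0)$ and $p_s=1/2$. Lemma 4 applies with $p^\circ=(0,1)$, and (9) gives the result.

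**Part (ii).** Put $K=n\xi$ and $K^*=H^{-1}\sqrt{n/C}$. Let $K_0\ge1$ be a large universal constant, and let $c'$ be large in terms of $K_0$. We distinguish three ranges of the radius.

*Small radius, $K<K_0$.* Take $p^*=(\frac12,\frac12)$ and $p_s=5/8$. Let $\rho$ give the risky action mass $M/n$, where $M=\lceil16K_0\rceil$. With probability at least $\frac14\cdot2^{-4M}$, we have $M\le N_0\le4M$ and every observed outcome is $g$. Every feasible point then has $p_g\ge3/4$. Now (9) gives a loss of order $H$, and $H\ge H^{3/2}(C/n)^{1/4}$.

*Intermediate radius, $K_0\le K<K^*$.* Take $p^*=(\frac12,\frac12)$ and $p_s=\frac12+\frac1{16\sqrt K}$. Give the risky action mass $4K/n\le1/2$. Consider the event

$$
4K+4\sqrt K\le N_0\le4K+8\sqrt K,\qquad\hat p_x\le\frac12-\frac1{2\sqrt K}.
$$

The standard deviation of $N_0$ lies in $[\sqrt{2K},2\sqrt K]$. Given $N_0$ in the stated range, that of $\hat p_x$ is of order $K^{-1/2}$. By the Berry–Esseen theorem, the event has probability at least a positive universal constant once $K_0$ is large.

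On this event, the radius $u=\sqrt{K/N_0}$ available to table 0 satisfies

$$
\hat p_x\le\frac12-\frac1{2\sqrt K}\le u\le\frac12-\frac1{8\sqrt K}.
$$

Thus $p^\circ=(0,1-u)$ is feasible, and every feasible $p$ has $p_x+p_g\ge1-u$. By Lemma 4, the critic returns $p_g=1-u>p_s$. Then (9) gives a loss of order $H/\sqrt K\ge H/\sqrt{K^*}=H^{3/2}(C/n)^{1/4}$.

*Large radius, $K\ge K^*$.* Here the critic is too pessimistic, and we use a different instance. Put $u_0=\sqrt{CK^*/(2n)}\le1/H$. The initial state has reward zero and two known transitions. The first leads to an absorbing state with reward $1-Hu_0/8$. The second leads to a state with reward 1, whose table either keeps it in place or sends it to $o$. In truth it always stays. Give this table mass $1/C$ under $\rho$. The second action is optimal and has $C_{\pi^\dagger}\le C$.

With probability at least $1/2$, the table has at most $2n/C$ samples. PGD lowers the staying probability to its smallest feasible value, which is then at most $1-u_0$. The critic's value for the second action is at most

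$$
\frac{\gamma H}{1+\gamma Hu_0}\le\gamma H(1-Hu_0/4).
$$

This is less than the value of the first action, so every iterate takes the first action with probability at least $1/2$. The loss is at least $\gamma H^2u_0/16$, which is of order $H^{3/2}(C/n)^{1/4}$. □

## F PROOF OF PROPOSITION 2 AND COROLLARY 1

*Proof of Proposition 2.* View discounting as stopping with probability $1-\gamma$ at each step and paying $H$ times the current reward. Define $\nu$ and $q$ for $P^f$ as in Appendix A. Then $\nu$ counts expected transitions before the stop, and $q=\sum\nu\,(1-e^{-f})$ is the probability of halting before the stop.

Let $\sigma(s,a)\le e^{-f(s,a)}$ be the probability of no halt before the stop, given that a transition is made from $(s,a)$. The shifted value $U=V+4H$ satisfies $4H\sigma\le e^{-f}PU\le5H\sigma$. Stationarity toward $f^*$ says that $\sum\nu\,(f^*-f)e^{-f}PU\le\epsilon$. Since $fe^{-f}\le1-e^{-f}$, it follows that

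$$
4H\sum\nu f^*\sigma\le\epsilon+5Hq.
\tag{10}
$$

Couple episodes under $P^f$ and $P^*$ so that they agree until the first halts or the two split. At each transition, a split has conditional probability at most $f^*(s,a)$. Call a pair *fragile* if $\sigma\le1/2$.

From the first transition out of a fragile pair, halting is at least as likely as not halting. So the probability of making such a transition and never halting is at most $q$. By (10), the probability of splitting at a non-fragile pair is at most

$$
2\sum\nu f^*\sigma\le\frac52q+\frac{\epsilon}{2H}.
$$

The difference in payoffs is at most $-4H$ after a halt, at most $H$ after a split with no halt, and zero otherwise. Hence

$$
V^\pi_{P^f}-V^\pi_{P^*}\le-4Hq+\tfrac72Hq+\epsilon/2\le\epsilon/2.\qquad\square
$$

*Proof of Corollary 1.* Let $M_t=(W_t-W^*)^\top(W_t-W^*)/(4\zeta^2\xi)$, so that $\operatorname{tr}(M_t\Sigma)\le1$. Pinsker's inequality gives $\mathrm{TV}(P_{W_t},P^*)\le\sqrt{\xi\,\varphi^\top M_t\varphi}$. By the AM–GM inequality, this is at most the element $f_t^*\in\mathcal F$ indexed by $M_t$. Proposition 2 therefore bounds term (b) of (2) by $\epsilon_t/2$.

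Every $f\in\mathcal F$ satisfies $\mathbb E_{d^\dagger}f\le\sqrt{C\xi}$, and $\mathrm{TV}(P_{W_t}^{f_t},P^*)\le f_t+f_t^*$. Lemma 3 with $b=4$ bounds the average of term (a) and completes the proof. □
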